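\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{exm}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\st}{\mathrm{s.t.}}

\title{A short proof of convergence of the exact penalty method\\ to D-stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Dai proposed an exact penalty sequential quadratic programming (SQP) method for possibly infeasible nonlinear optimization. Their main results say that it reaches a D-stationary point and that it can detect infeasibility rapidly while the penalty parameter stays positive. We give short, self-contained proofs based on the scalar complementarity gap of the $\ell_1$ penalty. The Lipschitz continuity of the gap gives the main global theorem, with explicit residual bounds. Its zero set gives one error estimate, from which the local rates at KKT, DL-stationary and DZ-stationary points all follow. The proofs use no slack variables, projection matrices, active-set identification, implicit function theorem or polyhedral variational analysis. Examples show where the original statements need care. In particular, the quadratic rate holds for the primal-dual pair but can fail for the primal iterates alone.
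\end{abstract}

\section{Introduction}

We study the nonlinear optimization problem
\begin{equation}\label{nlp}
\min~f(x)\quad\st~h(x)=0,~g(x)\ge0,
\end{equation}
in which $f:\R^n\to\R$, $h:\R^n\to\R^{m_{\cal E}}$ and $g:\R^n\to\R^{m_{\cal I}}$ are of class $C^2$. The constraints may be inconsistent, and their violation is measured by
\[
c(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1 .
\]
Following Liu and Dai \cite[Section 1]{LD}, a stationary point $x$ of $c$ is a {\bf D-stationary point} if some $\rho\ge0$, $\mu$ and $\lambda\ge0$ satisfy
\begin{equation}\label{dstat}
\begin{gathered}
\rho\na f(x)-\na h(x)\mu-\na g(x)\lambda=0,\\
\mu_ih_i(x)+|h_i(x)|=0,\qquad \lambda_ig_i(x)+\max\{0,-g_i(x)\}=0\quad\text{for all }i.
\end{gathered}
\end{equation}
It is a {\bf DL-stationary point} when $\rho>0$ and a {\bf DZ-stationary point} when $\rho=0$. At a feasible point these two cases are called a {\bf KKT point} and a {\bf singular stationary point}. For instance, the problem
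\begin{equation}\label{oned}
\min~x\quad\st~x^2-1\ge0,~x-2\ge0
\end{equation}
from \cite{LD} is feasible, yet it has the infeasible DL-stationary point $x=-1$.

Stationary points of the violation entered the theory of SQP through Burke and Han \cite{BH}. Byrd, Curtis and Nocedal \cite{BCN} and Burke, Curtis and Wang \cite{BCW} obtained fast convergence to such points by letting the penalty parameter tend to zero. Dai and Zhang \cite{DZ} brought the objective back by minimizing it among the points of least violation. Building on this model and on the S$\ell_1$QP method of Fletcher \cite{Fl}, Liu and Dai designed an algorithm with inner and outer iterations. Their main global theorem \cite[Theorem 5.8]{LD} classifies its terminating point as an approximate stationary point of one of the four kinds above. Their local theorems \cite[Theorems 6.3 and 6.7]{LD} give the rates of convergence.

The analysis in \cite{LD} passes through a reformulation with slack variables. Its local part uses projections onto varying null spaces at KKT and DL-stationary points, and a path of perturbed solutions, adapted from \cite{BCN}, at DZ-stationary points. For a fixed penalty parameter, local rates can also be drawn from the theory of composite optimization; see Womersley \cite{Wo} and Burke and Engle \cite{BE}. For ordinary SQP, Bonnans \cite{Bo} obtained quadratic convergence without strict complementarity. Fern\'andez, Izmailov and Solodov \cite{FIS} deduced primal superlinear convergence from an error bound that needs no constraint qualification. Sarabi \cite{Sa} extended both results to piecewise linear-quadratic composite problems, using a reduction lemma and the outer Lipschitz property of subgradient mappings.

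We prove the three theorems of Liu and Dai directly from the optimality conditions of their subproblem. The global theorem follows from one inequality, which bounds the stationarity residual by the length of the direction. The local theorems follow from one error estimate of the type used in \cite{FIS,Sa}, the works closest to ours. The plan of deriving rates from such an estimate is theirs, as is the fact that superlinear convergence needs neither linear independence nor strict complementarity. Normalizing a sequence to reach a contradiction is also standard. The saving comes from testing the stationarity equation against the \emph{limit} of the normalized errors. Each multiplier term then has a sign and can be dropped, so nothing has to be known about the active set of the subproblem.

Two points about the statements should be made at the outset. First, \cite[Section 2]{LD} gives variants of the definitions above that are not equivalent to them. We use the definitions above, because the global theorem is false for the variants (Example~\ref{ex:def}). Second, the purely primal quadratic bound in \cite[Theorem 6.3(2)]{LD} is false as printed (Example~\ref{ex:quad}). We prove it with the missing multiplier term restored.

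Section 2 introduces the gap function, and Section 3 recalls the algorithm. Sections 4 and 5 treat global and local convergence. Section 6 contains the examples, on which no proof depends, and Section 7 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $F=(h,g)$ and $\pi=(\mu,\lambda)$, and $A(x)$ is the matrix with columns $\na F_i(x)$. The subscript $i$ marks a constraint, while $j$ and $k$ count iterations.

\section{D-stationary points and their residuals}

Put $\phi_i(t)=|t|$ and $\Lambda_i=[-1,1]$ for an equality constraint. Put $\phi_i(t)=\max\{0,-t\}$ and $\Lambda_i=[0,1]$ for an inequality constraint. Let $\phi(w)=\sum_i\phi_i(w_i)$ and $\Lambda=\prod_i\Lambda_i$, so that $c(x)=\phi(F(x))$. The \emph{complementarity gap}, which is the Fenchel--Young gap of $\phi_i$ up to the sign of $s$, is
\[
\gamma_i(t,s)=\phi_i(t)+st,\qquad t\in\R,~s\in\Lambda_i .
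\]

\begin{proposition}\label{gap}
The function $\gamma_i(\cdot,s)$ is nonnegative, positively homogeneous and $2$-Lipschitz. If $\gamma_i(t,s)=\gamma_i(t',s')=0$, then $(s-s')(t-t')\le0$, and $s=s'$ whenever $tt'>0$.
\end{proposition}
\begin{proof}
The gap equals $(s-\min\Lambda_i)\,t$ for $t\ge0$ and $(\max\Lambda_i-s)\,|t|$ for $t\le0$. This gives the first assertion. It also shows that a zero gap forces $s=\min\Lambda_i$ if $t>0$ and $s=\max\Lambda_i$ if $t<0$, which gives the second.
\end{proof}

The residuals of \eqref{dstat} and of the usual Fritz-John equations are
\begin{align*}
R_\rho(x,\pi)&=\|\rho\na f(x)-A(x)\pi\|+\textstyle\sum_i\gamma_i(F_i(x),\pi_i),\\
S_\rho(x,\pi)&=\|\rho\na f(x)-A(x)\pi\|+\textstyle\sum_i|\pi_iF_i(x)|.
\end{align*}
For $\pi\in\Lambda$, the equation $R_\rho(x,\pi)=0$ is exactly \eqref{dstat}. Since $\partial\phi_i(t)=\{-s: s\in\Lambda_i,\ \gamma_i(t,s)=0\}$, stationarity of $x$ for $c$ means that $R_0(x,\pi^0)=0$ for some $\pi^0\in\Lambda$. The word ``approximate'' is not quantified in \cite{LD}, and we give it the following meaning.

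\begin{definition}
Let $\delta\ge0$. A point $x$ is

(1) \emph{$\delta$-KKT} if $c(x)\le\delta$ and $S_1(x,\pi)\le\delta$ for some $\pi=(\mu,\lambda)$ with $\lambda\ge0$;

(2) \emph{$\delta$-singular} if the same holds with $S_0$ in place of $S_1$;

(3) \emph{$\delta$-DZ-stationary} if $R_0(x,\pi^0)\le\delta$ for some $\pi^0\in\Lambda$;

(4) \emph{$\delta$-DL-stationary with weight $\rho>0$} if (3) holds and $R_\rho(x,\pi)\le\delta$ for some $\pi\in\Lambda$.
\end{definition}

With $\delta=0$, each condition implies the corresponding exact one in Section 1.

\section{The exact penalty SQP algorithm}

Let $P_\rho=\rho f+c$. Given $x$, $\rho\ge0$ and a symmetric positive definite $B$, the search direction solves
\begin{equation}\label{qp}
\min_d~\rho\na f(x)^Td+\tfrac12d^TBd+\phi(w),\qquad\text{where } w=F(x)+A(x)^Td .
\end{equation}
This problem is strongly convex. Its solution is characterized by the existence of $\pi\in\Lambda$ with
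\begin{equation}\label{opt}
\rho\na f(x)+Bd=A(x)\pi,\qquad\gamma_i(w_i,\pi_i)=0\quad\text{for all }i.
\end{equation}
In the notation of \cite{LD}, $\pi=(v-u,s)$, and the slack variables at an iterate satisfy $\|y\|_1+\|z\|_1=c(x)$. An \emph{Armijo step for $P_\rho$} replaces $x$ by $x+\alpha d$, where $\alpha$ is the largest of $1,\tau,\tau^2,\ldots$ such that
\begin{equation}\label{armijo}
P_\rho(x+\alpha d)\le P_\rho(x)-\sigma\alpha\Delta,\qquad\Delta=c(x)-\phi(w)-\rho\na f(x)^Td .
\end{equation}

\begin{alg}[Liu and Dai]\label{alg}
Choose $x=x_0$, a positive definite $B$, $\rho_0>0$, $\sigma,\tau\in(0,1)$ and $\epsilon\ge0$. Set $k=0$.

\emph{Step 1 (inner loop).} Solve \eqref{qp} with $\rho=\rho_k$ for $(d,\pi)$. If $c(x)-\phi(w)\le\epsilon$, go to Step 2. Otherwise take an Armijo step for $P_{\rho_k}$, update $B$ and repeat Step 1.

\emph{Step 2.} Solve \eqref{qp} with $\rho=0$ for $(d^0,\pi^0)$. If $\|d^0\|_\infty>\epsilon$, take an Armijo step for $P_0=c$ along $d^0$ and update $B$.

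\emph{Step 3.} Stop if $\|d\|_\infty\le\epsilon$ and $\|d^0\|_\infty\le\epsilon$. Otherwise set $x_{k+1}=x$, choose $\rho_{k+1}\in(0,\rho_k/10]$, increase $k$ and return to Step 1.
\end{alg}

The particular formulas for $\rho_{k+1}$ in \cite{LD} all give values in $(0,\rho_k/10]$, and nothing else about them is needed.

\section{Global convergence}

The next lemma holds at every iterate.

\begin{lemma}\label{res}
Let $\pi\in\Lambda$ and $d$ satisfy \eqref{opt}, and put $\kappa=\sqrt n\,\big(\|B\|+2\sum_i\|\na F_i(x)\|\big)$. Then
\[
R_\rho(x,\pi)\le\kappa\|d\|_\infty\qquad\text{and}\qquad\Delta\ge d^TBd .
\]
\end{lemma}
\begin{proof}
The first term of $R_\rho$ equals $\|Bd\|$. The function $\gamma_i(\cdot,\pi_i)$ is $2$-Lipschitz and vanishes at $w_i$, so $\gamma_i(F_i(x),\pi_i)\le2|\na F_i(x)^Td|$. This proves the first inequality. Substituting $\phi(w)=-\pi^Tw$ and $\rho\na f(x)=A(x)\pi-Bd$ in $\Delta$ gives $\Delta=d^TBd+\sum_i\gamma_i(F_i(x),\pi_i)$, which proves the second.
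\end{proof}

\subsection{Convergence of the inner and outer iterations}

This subsection deals with runs that do not stop. The main theorem in Section 4.2 does not depend on it.

\begin{ass}\label{bounded}
The iterates are bounded, and $bI\preceq B\preceq b'I$ at all iterations for some $b'\ge b>0$.
\end{ass}

\begin{lemma}\label{sum}
Under Assumption~\ref{bounded}, $\sum\|d\|^2<\infty$, where the sum runs over the directions of all Armijo steps taken in Steps 1 and 2.
\end{lemma}
\begin{proof}
We begin with the classical Armijo estimate. The directions $d=B^{-1}(A(x)\pi-\rho\na f(x))$ are bounded. Since $\phi$ is convex and Lipschitz, Taylor's formula gives a constant $M>0$ such that, at all iterations,
\[
P_\rho(x+\alpha d)\le P_\rho(x)-\alpha\Delta+M\alpha^2\|d\|^2,\qquad0\le\alpha\le1 .
\]
As $\Delta\ge b\|d\|^2$, the accepted $\alpha$ is at least $\min\{1,\tau(1-\sigma)b/M\}$. Hence each step lowers its own merit function by at least $\beta\|d\|^2$, with $\beta>0$ fixed.

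Let $\omega$ be the oscillation of $f$ over the iterates. Over any initial part of the $k$th inner loop, the decreases of $P_{\rho_k}$ and of $c$ differ by at most $\rho_k\omega$. In Step 2 the merit function is $c$ itself. The decreases of $c$ telescope and $c\ge0$, so
\[
\beta\sum\|d\|^2\le c(x_0)+\omega\sum_k\rho_k\le c(x_0)+\tfrac{10}{9}\,\omega\rho_0 .\qedhere
\]
\end{proof}

Here the summability of $\rho_k$ replaces the shifted penalty function used for related methods in \cite{BCW,FC}.

\begin{theorem}\label{infinite}
Let Assumption~\ref{bounded} hold, and let $\bar\kappa$ be the supremum of $\kappa$ over the run.

{\rm(1)} If an inner loop is infinite, then $\epsilon=0$, and $d\to0$ and $R_{\rho_k}(x,\pi)\to0$ along that loop.

{\rm(2)} If the outer loop is infinite, then $\rho_k\to0$ and every cluster point of $\{x_k\}$ is $\bar\kappa\epsilon$-DZ-stationary. For $\epsilon=0$ it is thus a DZ-stationary point, and a singular stationary point if it is feasible.
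\end{theorem}
\begin{proof}
(1) Lemma~\ref{sum} gives $d\to0$. Hence $\epsilon<c(x)-\phi(w)\to0$, and $R_{\rho_k}(x,\pi)\to0$ by Lemma~\ref{res}.

(2) Each $d^0$ either satisfies $\|d^0\|_\infty\le\epsilon$ or occurs in the sum of Lemma~\ref{sum}. So $\limsup\|d^0\|_\infty\le\epsilon$, and the displacement in Step 2 tends to zero. Now pass to the limit in $R_0(x,\pi^0)\le\bar\kappa\|d^0\|_\infty$, using the compactness of $\Lambda$.
\end{proof}

Part (1) uses boundedness only along the loop in question, so it contains \cite[Theorem 5.4]{LD}. Part (2), which corresponds to \cite[Lemma 5.7]{LD}, assumes boundedness over the whole run.

\subsection{The terminating point of the whole algorithm}

We now prove the main global theorem of Liu and Dai in quantitative form.

\begin{theorem}\label{main}
Suppose that Algorithm~\ref{alg} stops at $x$ with penalty parameter $\rho$ and multipliers $\pi$ and $\pi^0$. Let $\delta=\kappa\epsilon$, with $\kappa$ evaluated at the final $x$ and $B$. Then $x$ is

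{\rm(1)} $\big((\delta+c(x))/\min\{\rho,1\}\big)$-KKT, with multiplier $\pi/\rho$;

{\rm(2)} $\delta$-DL-stationary with weight $\rho$, with multipliers $\pi$ and $\pi^0$;

{\rm(3)} $\big(\delta+c(x)+\rho\|\na f(x)\|\big)$-singular, with multiplier $\pi$;

{\rm(4)} $\delta$-DZ-stationary, with multiplier $\pi^0$.
\end{theorem}
\begin{proof}
No step is taken along the final $d$ or $d^0$, so both are computed from the final $x$ and $B$. The stopping test and Lemma~\ref{res} give $R_\rho(x,\pi)\le\delta$ and $R_0(x,\pi^0)\le\delta$. This proves (2) and (4). Since $|st|\le\gamma_i(t,s)+\phi_i(t)$, we also have $S_\rho(x,\pi)\le\delta+c(x)$. Then (1) follows from $S_1(x,\pi/\rho)=S_\rho(x,\pi)/\rho$, and (3) from $S_0(x,\pi)\le S_\rho(x,\pi)+\rho\|\na f(x)\|$.
\end{proof}

These are the four cases of \cite[Theorem 5.8]{LD}. When $\rho$ is away from zero, (1) applies if the violation is small and (2) otherwise. When $\rho$ is near zero, (3) applies if the violation is small and (4) otherwise. The multiplier in (3) may vanish, as the definition in Section 1 permits. If the last inner subproblem has $\phi(w)>0$, however, then \eqref{opt} forces $\|\pi\|_\infty=1$.

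\section{Local convergence}

As in \cite{LD}, the second derivatives are now assumed Lipschitz continuous near the limit $x^*$. Write
\[
H(x,\pi,\rho)=\rho\na^2f(x)-\textstyle\sum_i\pi_i\na^2F_i(x),\qquad J=\{i:F_i(x^*)=0\}.
\]
A star marks a value at the limit. We say that LICQ holds if the gradients $\na F_i(x^*)$, $i\in J$, are linearly independent.

\begin{ass}\label{local}
(1) For each $j$, the pair $(d_j,\pi_{j+1})\in\R^n\times\Lambda$ satisfies \eqref{opt} with data $(x_j,\rho_j,B_j)$. Moreover, $(x_j,\pi_j,\rho_j)\to(x^*,\pi^*,\rho^*)$ with $\rho^*\ge0$ and $R_{\rho^*}(x^*,\pi^*)=0$.

(2) $v^TH^*v>0$ for every nonzero $v$ in the cone
\[
C=\{v:\ \gamma_i(\na F_i(x^*)^Tv,\pi_i^*)=0\text{ for all }i\in J\}.
\]
\end{ass}

Strict complementarity, which \cite{LD} assumes, places $\pi_i^*$ in the interior of $\Lambda_i$ for $i\in J$. The cone $C$ is then the common null space of the active gradients. Thus Assumption~\ref{local} follows from \cite[Assumptions 6.1 and 6.2]{LD} when $\rho_j\equiv\rho^*>0$, and from \cite[Assumption 6.4]{LD} when $\rho^*=0$. Both sets of assumptions also include LICQ. We do not require $B_j$ to be positive definite, nor do we assume $d_j\to0$.

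\subsection{An error estimate for one step}

We drop the index $j$ and put
\[
e=x-x^*,\qquad p=x+d-x^*,\qquad q=\pi^+-\pi^*,\qquad\text{where }\pi^+=\pi_{j+1},
\]
\[
\eta=\|(B-H^*)d\|+|\rho-\rho^*|+\|e\|\,(\|e\|+\|q\|).
\]

\begin{lemma}\label{key}
Under Assumption~\ref{local}, $\|p\|=O(\eta)$. If LICQ holds as well, then $\|q\|=O(\eta)$.
\end{lemma}
\begin{proof}
Taylor's formula gives $\rho^*\na f(x)-A(x)\pi^*=H^*e+O(\|e\|^2)$ and $F^*=F(x)-A(x)^Te+O(\|e\|^2)$. Inserting these in \eqref{opt} and in the definition of $w$ yields
\begin{equation}\label{taylor}
H^*p=A^*q+O(\eta),\qquad w-F^*=A(x)^Tp+O(\eta).
\end{equation}
Suppose that the first claim fails. Along a subsequence we then have $p\ne0$, $\eta/\|p\|\to0$ and $p/\|p\|\to v\ne0$. By \eqref{taylor},
\[
(w-F^*)/\|p\|\to a:=(A^*)^Tv .
\]
If $a_i\ne0$, then $w_i-F_i^*$ eventually has the sign of $a_i$, so $a_iq_i\le0$ by Proposition~\ref{gap}. Hence eventually
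\[
v^TH^*p=a^Tq+O(\eta)\le O(\eta),
\]
and division by $\|p\|$ gives $v^TH^*v\le0$ in the limit. For $i\in J$ we have $w_i/\|p\|\to a_i$, and $\gamma_i(w_i/\|p\|,\pi_i^+)=0$ by homogeneity. Therefore $\gamma_i(a_i,\pi_i^*)=0$, that is, $v\in C$. This contradicts Assumption~\ref{local}(2).

For the second claim, let $i\notin J$. By Proposition~\ref{gap}, $q_i=0$ unless $|w_i-F_i^*|\ge|F_i^*|$. As $|q_i|\le2$, it follows that $|q_i|\le2|w_i-F_i^*|/|F_i^*|=O(\eta)$. Then \eqref{taylor} gives $\sum_{i\in J}q_i\na F_i(x^*)=O(\eta)$, and LICQ bounds the remaining components.
\end{proof}

\subsection{Rapid convergence to a KKT, DL-stationary or DZ-stationary point}

\begin{theorem}\label{rates}
Let Assumption~\ref{local} hold.

{\rm(1)} If $\rho_j\equiv\rho^*$ and $\|(B_j-H^*)d_j\|=o(\|d_j\|)$, then $\|x_j+d_j-x^*\|=o(\|x_j-x^*\|)$.

{\rm(2)} If LICQ holds and $B_j=H(x_j,\pi_j,\rho_j)$, then
\begin{equation}\label{quad}
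\|x_j+d_j-x^*\|+\|\pi_{j+1}-\pi^*\|
=O\Big(|\rho_j-\rho^*|+\|x_j-x^*\|\big(\|x_j-x^*\|+\|\pi_j-\pi^*\|\big)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Note that $d=p-e$. In case (1), $\eta=o(\|p\|+\|e\|)$, so Lemma~\ref{key} gives $\|p\|=o(\|e\|)$.

In case (2), let $\theta=|\rho-\rho^*|+\|e\|+\|\pi_j-\pi^*\|$. Then $\theta\to0$ and $\|B-H^*\|=O(\theta)$, so
\[
\|p\|+\|q\|=O(\eta)=O(|\rho-\rho^*|+\theta\|e\|)+o(\|p\|+\|q\|).
\]
Moving the last term to the left proves \eqref{quad}.
\end{proof}

First take $\rho_j\equiv\rho^*>0$, as in an inner loop that converges to a KKT or DL-stationary point. Part (1) is then \cite[Theorem 6.3(1)]{LD}, without LICQ or strict complementarity. (That theorem divides the Lagrangian by $\rho^*$, and its proof treats $B$ as divided likewise.) Part (2) says that the primal-dual step is quadratically convergent. Infeasibility is therefore detected rapidly with a fixed penalty parameter. Whenever $\|\pi_j-\pi^*\|=O(\|x_j-x^*\|)$, estimate \eqref{quad} gives the bound
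\begin{equation}\label{printed}
\|x_j+d_j-x^*\|=O(\|x_j-x^*\|^2)
\end{equation}
of \cite[Theorem 6.3(2)]{LD}. The proof there omits the effect of the multiplier error on $B_j-H^*$.

Next take $\rho^*=0$, with the exact Hessian, a choice that \cite{LD} leaves implicit in this case. The right side of \eqref{quad} is then $O(\rho_j)+O(\|(x_j,\pi_j)-(x^*,\pi^*)\|^2)$. This is \cite[Theorem 6.7]{LD} on DZ-stationary points. The rate is superlinear if $\rho_j$ is of smaller order than the primal-dual error, and quadratic if $\rho_j$ is at most of the order of its square.

\section{Some illustrative examples}

The first example explains our choice of definitions and the role of the tolerance.

\begin{exm}\label{ex:def}
Let $n=1$ and $B\equiv1$.

(a) Definition 2.1(2) of \cite{LD} asks for a nonzero multiplier at a singular stationary point. Consider $\min x$ subject to $x\ge0$, with $x_0=\rho_0=1$ and $\epsilon>0$. Here $d=-\rho_k$, $d^0=0$ and $c(x)-\phi(w)=0$. The algorithm never moves, and it stops at the feasible point $1$ once $\rho_k\le\epsilon$. But $S_0(x,\pi)\ge|\pi|$ for all $x$, so no point is even approximately singular with a normalized multiplier.

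(b) Definition 2.2(1) of \cite{LD} fixes $\rho=1$ in \eqref{dstat}. Replace the objective in \eqref{oned} by $2x$, and take $x_0=-1$ and $\rho_0=\frac12$. Then $d=d^0=0$, with $\pi=(0,1)$ and $\pi^0=(\frac12,1)$, so the algorithm stops at once. With $\rho=1$, system \eqref{dstat} would force $\lambda=(-\frac12,1)$, which is not admissible.

(c) Consider $\min x$ subject to $1+\epsilon x=0$, with $x_0=0$ and $0<\epsilon\le\rho_0=\frac12$. Then $d=-(\rho_k+\epsilon)$, $d^0=-\epsilon$ and $c(x)-\phi(w)=\epsilon(\rho_k+\epsilon)\le\epsilon$. The algorithm stays forever at $0$, which is not stationary for $c$. So Theorem~\ref{infinite}(2) cannot give exact stationarity when $\epsilon>0$.
\end{exm}

The next example shows that \eqref{printed} can fail under all the hypotheses of \cite{LD}. The distinction between primal and primal-dual rates is well known \cite{BGLS}, and Byrd \cite{By} and Yuan \cite{Yu} gave examples of irregular convergence for reduced Hessian methods.

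\begin{exm}\label{ex:quad}
In this example subscripts denote components. Let $n=4$, $\rho=1$, $\epsilon=0$, $\sigma<\frac12$, and
\[
f(x)=\tfrac12\|x\|^2-x_2^2x_4,\qquad
h(x)=\big(x_1+\tfrac12x_2^3,\ x_2+\tfrac12x_1^3,\ x_4-x_1x_3\big).
\]
At $(x^*,\pi^*)=(0,0)$ we have $H^*=I$, and LICQ and strict complementarity hold. Newton's method for $\na f-A\pi=0$, $h=0$ converges to this pair from nearby starting points. Along its iterates the exact Hessian is positive definite and the multipliers are small, so its steps solve \eqref{qp} with $w=0$. Write $\mu$ for the third multiplier and $x^+=x+d$. Five of the Newton equations read
\begin{gather*}
x_1^+=-\tfrac12x_2^3-\tfrac32x_2^2d_2,\qquad x_2^+=-\tfrac12x_1^3-\tfrac32x_1^2d_1,\qquad x_4^+=x_1x_3^++x_3d_1,\\
x_3^+=-\mu d_1-\mu^+x_1,\qquad\mu^+=x_4^+-x_2^2-2x_2d_2 .
\end{gather*}
If $(x_1,x_2)=(0,t)$ with $t>0$, one step gives
\[
x^+=t^3(1,0,-\mu,x_3),\qquad\mu^+=t^2+t^3x_3 .
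\]
The next step gives $(x_1^{++},x_2^{++})=(0,t^9)$, so the pattern repeats. It also gives $\mu^{++}=x_4^{++}=O(t^3)$ and $x_3^{++}=t^3(\mu^+-\mu^{++})=t^5(1+o(1))$. Hence
\[
\|x^{++}\|/\|x^+\|^2\ge(1+o(1))/t\to\infty .
\]

It remains to check that the algorithm follows these steps. Along the whole sequence $x_1x_3=o(\|x\|^2)$, and $d=-x+o(\|x\|)$ by Theorem~\ref{rates}(1). Thus $c(x+d)=|d_1d_3|+O(\|x\|^3)=o(\|x\|^2)$, and
\[
P_1(x)-P_1(x+d)=c(x)+(\tfrac12+o(1))\|x\|^2,\qquad\Delta=c(x)+(1+o(1))\|x\|^2 .
\]
So \eqref{armijo} eventually accepts $\alpha=1$. Also $c(x)-\phi(w)=c(x)>0$, so Step 1 is never left. A tail of the sequence is therefore an inner loop of Algorithm~\ref{alg} that violates \eqref{printed}.
\end{exm}

The last example shows that it is useful to dispense with LICQ.

\begin{exm}
Liu and Dai illustrate rapid detection at a DL-stationary point by their problem (TP3),
\[
\min~x_1\quad\st~-\tfrac12(x_1+x_2^2+1)\ge0,\quad x_1-x_2^2\ge0,\quad-x_1+x_2^2\ge0 .
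\]
At $x^*=0$ the two active gradients are opposite, so \cite[Theorem 6.3]{LD} does not apply. For $0<\rho^*<\frac12$, every multiplier in $\Lambda$ has $\lambda_1=1$ and $\lambda_2-\lambda_3=\rho^*+\frac12$. One of $\lambda_2,\lambda_3$ then lies in $(0,1)$, so $C=\{v:v_1=0\}$. Since $H^*=\mathrm{diag}(0,2+2\rho^*)$, Assumption~\ref{local}(2) holds, and Theorem~\ref{rates}(1) covers this problem.
\end{exm}

\section{Conclusion}

The main convergence results for the method of Liu and Dai rest on two elementary facts about the complementarity gap. It is Lipschitz in the constraint value, so a short direction certifies approximate D-stationarity. Its zero set is monotone in each coordinate, so the multipliers drop out of the local error estimate. Neither fact depends on feasibility or on whether the limiting penalty parameter is positive, and for this reason one argument serves all four kinds of stationary point. As in \cite{LD}, the local results concern the full step $x+d$, and they do not assert that the line search always accepts it.

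\end{document}
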